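# On the Capacity of a Sample-based Photon-counting Receiver with Unknown Sampling Phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Gong, Wang and Xu found the capacity of a peak-limited Poisson channel whose receiver has dead time $\tau$ and takes one binary sample every $T_s\ge\tau$. Their optimal signal is aligned with the sampling clock. We determine how much of this capacity survives when the sampling phase is fixed but unknown to the transmitter and there is no feedback. The loss is found within universal constant factors for every peak power $A$, background radiation $\Lambda_0$ and $T_s\ge\tau$. A one-dimensional minimization gives it with the exact constant, uniformly in all parameters, whenever the relative loss tends to zero. As $T_s=\tau\to0$, the gap to the continuous Poisson capacity is of order $\sqrt\tau$, compared with $O(\tau)$ for a known phase. As $A\to\infty$, the capacity saturates at rate $1/A$ instead of exponentially. The lower bound on the loss holds for all codes. It is matched asymptotically by on-off keying with a deliberately wandering symbol clock.

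## I. Introduction

Optical scattering links deliver so little light that the receiver must count photons. For an ideal counter, the capacity under a peak power constraint was found by Kabanov, Davis and Wyner [3]–[5]. A practical counter turns each photon into a pulse of width $\tau$ and samples the pulse train. For sampling intervals $T_s\ge\tau$, Jiang, Gong, Wang and Xu [1] showed that on-off keying (OOK) with one symbol per sample achieves capacity. They also derived the behavior of the capacity for short dead time and for low and large peak power, and later treated multiple users [2].

Both [1] and [2] assume that the transmitter knows when the samples are taken. This can be arranged if the receiver is able to steer its sampling clock. It fails on a one-way link with a free-running clock, where a sample may straddle two symbols.

The effects of timing errors and detector jitter on particular optical modulation formats were studied in [9], [10]. Unknown offsets between Gaussian users were treated as a compound channel in [11]. The works closest to ours in method concern the ideal Poisson channel with constraints on the switching or the spectrum of the input [6]–[8]. To our knowledge, the capacity of the sample-based receiver with unknown phase has not been studied, and the only available converse is the capacity of [1].

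In this work we show how far the results of [1] extend without the alignment assumption. Each signal edge now costs information, because it may fall inside a sampling window. Reducing the number of edges correlates the samples, which also costs information. We prove a lower bound on the sum of these costs for arbitrary waveforms, and we construct a signal that attains it asymptotically. The limiting capacities of [1] survive, but they are approached more slowly, and we find the exact constants. We also show that OOK with independent symbols and a stable clock misses the optimal constant as $T_s=\tau\to0$.

Three ideas in the converse are borrowed. The edge cost is bounded by the Modica–Mortola argument from the theory of phase transitions [14]. Bounding the covariance of a two-level signal by its switching rate is classical. Bounding Poisson information through a suboptimal estimator of the input follows [6], [7].

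Section II gives the model. Section III states the bounds on the loss, and Section IV their tightness. Section V derives the asymptotic properties, Section VI evaluates them, and Section VII concludes. The proofs are in the appendices.

## II. System Model

### A. Signal Model

Information is measured in nats, $h_b$ is the binary entropy function, and $x_+=\max\{x,0\}$. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ lies between two positive constants.

The input is a waveform $0\le\Lambda(t)\le A$. Photons arrive as a Poisson process of rate $\Lambda(t)+\Lambda_0$. A sample $Z(t)$ equals one if a photon arrives in $(t-\tau,t]$, and zero otherwise. The receiver observes $Z(\theta+iT_s)$ for integer $i$, where $\theta\in[0,T_s)$ is the sampling phase. Throughout, $A>0$, $\Lambda_0\ge0$ and $T_s\ge\tau>0$, so the samples are independent given the input.

Let $p_0=1-e^{-\Lambda_0\tau}$, $p_1=1-e^{-(A+\Lambda_0)\tau}$ and $p_v=(1-v)p_0+vp_1$. Given the input, $Z(t)$ is Bernoulli$(p_{v(t)})$, where
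$$
v(t)=V(u(t)),\qquad u(t)=\int_{t-\tau}^t\Lambda(t')\,dt',\qquad V(u)=\frac{1-e^{-u}}{1-e^{-A\tau}}.
$$
Note that $1-V(u)\le e^{-u}$.

### B. The Capacity with Known and Unknown Phase

Define the strictly concave function
$$
F(v)=h_b(p_v)-(1-v)h_b(p_0)-vh_b(p_1),\qquad 0\le v\le1 .
$$
Let $\mu$ be its maximizer, and put $F^*=F(\mu)$, $\nu=\mu(1-\mu)$ and $q=p_\mu$. By [1], the capacity with known phase is $C_{\rm sync}=F^*/T_s$.

Let $C_{\rm free}$ be the supremum of the rates of codes without feedback whose encoder and decoder do not depend on $\theta$, and whose error probability tends to zero uniformly in $\theta$. For a random input, write $I_N(\theta)=I\big(\Lambda;Z(\theta+T_s),\dots,Z(\theta+NT_s)\big)$.

**Proposition 1.** *With the supremum taken over input distributions,*
$$
C_{\rm free}=\lim_{N\to\infty}\ \sup\ \frac1{NT_s^2}\int_0^{T_s}I_N(\theta)\,d\theta. \tag{1}
$$
*The capacity is unchanged if the decoder knows $\theta$.*

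*Proof:* See Appendix A-A.

The *information rate* of a given input process is the upper limit of the expression in (1) without the supremum. We study the loss per sample,
$$
\ell=T_s\,(C_{\rm sync}-C_{\rm free}).
$$

## III. The Bounds on the Capacity Loss

Define the *edge cost*
$$
\varepsilon=\frac1{T_s}\int_0^\tau F(V(At))\,dt .
$$
For $0\le r\le1$, let $\psi(r)$ be the mutual information between two Bernoulli$(q)$ variables with covariance $r\nu(p_1-p_0)^2$. For $s>0$, put
$$
\Phi(s)=2\nu\varepsilon s+\sum_{k\ge1}\psi\big((1-ks)_+\big),\qquad \Phi^*=\min_{s>0}\Phi(s). \tag{2}
$$
The variable $s$ will be the number of symbols per sample. The minimum is attained at some $s^*\le1$. Finally, let
$$
\sigma^2=\frac{(p_1-p_0)^2}{q(1-q)},\qquad \delta=\frac{\tau}{T_s(1+A\tau)},\qquad \zeta=\min\{\delta,\sigma\sqrt\delta\}.
$$
In Theorems 1–3, limits as $\zeta\to0$ are uniform in $(A,\Lambda_0,\tau,T_s)$.

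### A. Lower Bound on the Loss

**Theorem 1.** *There is a universal constant $c>0$ such that $\ell\ge c\,\sigma^2\min\{\delta,\sigma^2\}$ for all parameters. Moreover, $\ell\ge(1-o(1))\Phi^*$ as $\zeta\to0$.*

*Proof:* See Appendix A-C.

In particular, $C_{\rm free}<C_{\rm sync}$ for every choice of parameters.

### B. Upper Bound on the Loss

Fix $0<\rho\le1/4$ and $0<s\le1$, and let $\Delta=T_s/s$. Take independent variables $X_j\sim$ Bernoulli$(\mu)$ and $U_j\sim$ Uniform$[0,1]$ for $j\ge0$, and put $X_{-1}=0$. Define symbol boundaries by
$$
S_0=0,\qquad S_{j+1}=S_j+\Delta\,(1-\rho\,U_jX_{j-1}), \tag{3}
$$
and let $b(t)=X_j$ on $[S_j,S_{j+1})$. Thus each symbol that follows a one is shortened at random.

Every maximal interval $[t_1,t_2)$ on which $b=1$ has length at least $\Delta\ge\tau$. For each such interval, the transmitter sends
$$
\Lambda(t)=A\quad\text{on }[t_1,\;t_2-\tau+w),\qquad w=\min\{\tau,(\ln\zeta)^2/A\}. \tag{4}
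$$
It sends zero elsewhere. The shortening in (3) makes the clock phase wander. The early switch-off in (4) compensates for the pulse width of the detector.

**Theorem 2.** *For fixed $\rho$ and a suitable $s\in\{s^*,1\}$, the information rate of the signal (3)–(4) is at least*
$$
C_{\rm sync}-\Big(\frac1{1-\rho}+o(1)\Big)\frac{\Phi^*}{T_s}\qquad\text{as }\zeta\to0 .
$$

*Proof:* See Appendix A-D.

## IV. Asymptotic Tightness of the Bounds

The two bounds combine into the main result.

**Theorem 3.** *There are universal constants $c_1,c_2>0$ such that, for all $A>0$, $\Lambda_0\ge0$ and $T_s\ge\tau>0$,*
$$
c_1\zeta\le1-\frac{C_{\rm free}}{C_{\rm sync}}\le c_2\zeta .
$$
*Moreover,*
$$
C_{\rm free}=\frac{F^*-(1+o(1))\Phi^*}{T_s}\qquad\text{as }\zeta\to0 .
$$

*Proof:* See Appendix A-E.

Hence (2) gives the exact leading term of the loss along every parameter sequence on which the relative loss vanishes.

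## V. Asymptotic Properties of the Capacity

We now treat the limits considered in [1]. Table I summarizes the orders.

**Table I.** The loss caused by an unknown sampling phase.

| Regime | $C_{\rm sync}$ | Order of $C_{\rm sync}-C_{\rm free}$ |
|---|---|---|
| $T_s=\tau\to0$ | $C_{\rm Poi}+O(\tau)$ | $\tau^{1/2}$ |
| $A\to\infty$ | saturates exponentially | $A^{-1}$ |
| $A\to0$, $\Lambda_0=0$ | order $A$ | $A^{3/2}$ |
| $A\to0$, $\Lambda_0>0$ | order $A^2$ | $A^3$ |

### A. Short Sampling Interval

Let $\varphi(y)=(1+y)\ln(1+y)-y$, $\Lambda_v=\Lambda_0+vA$, and
$$
F_P(v)=v\Lambda_1\ln\Lambda_1+(1-v)\Lambda_0\ln\Lambda_0-\Lambda_v\ln\Lambda_v .
$$
The continuous Poisson capacity is $C_{\rm Poi}=F_P(\mu_P)$, where $\mu_P$ maximizes $F_P$ [3]–[5]. With $\nu_P=\mu_P(1-\mu_P)$ and $\bar\Lambda=\Lambda_{\mu_P}$, define
$$
\psi_P(r)=\bar\Lambda^2\varphi\big(r\nu_PA^2/\bar\Lambda^2\big),\qquad
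\kappa=8\nu_P\int_0^1F_P(v)\,dv\int_0^1\psi_P(r)\,dr .
$$

**Theorem 4.** *Fix $A$ and $\Lambda_0$. As $T_s\to0$ with $\tau\le T_s$, we have $C_{\rm sync}-C_{\rm free}\sim(\tau/T_s)^2\sqrt{\kappa T_s}$. In particular, for $T_s=\tau$,*
$$
C_{\rm free}=C_{\rm Poi}-\sqrt{\kappa\tau}+o(\sqrt\tau).
$$
*For $\Lambda_0=0$, we have $\kappa=\kappa_0A^3$ with $\kappa_0=(4e-e^2-1)/(2e^4)$.*

*Proof:* See Appendix B-A.

The optimal symbols here span many samples, as in the long-symbol OOK of [1]. That scheme nevertheless has a strictly larger gap.

**Theorem 5.** *Fix $A$ and $\Lambda_0$, and let $T_s=\tau\to0$. Consider OOK with levels $\{0,A\}$ and i.i.d. symbols of a constant duration at least $\tau$. The duration and the duty cycle may depend on $\tau$. Its information rate is at most $C_{\rm Poi}-(1-o(1))\sqrt{\kappa'\tau}$, where*
$$
\kappa'=4\nu_P\,\psi_P(1)\int_0^1F_P(v)\,dv>\kappa .
$$
*For $\Lambda_0=0$, we have $\kappa'=(e-1)A^3/e^4$.*

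*Proof:* See Appendix B-B.

### B. Large and Low Peak Power

**Theorem 6.** *Fix $\Lambda_0$ and $T_s\ge\tau$.*

**Case 1:** *As $A\to\infty$, with $\mu_\infty=\lim\mu$ and ${\rm Li}_2(z)=\sum_{k\ge1}z^k/k^2$,*
$$
C_{\rm sync}-C_{\rm free}\sim\frac{2\mu_\infty(1-\mu_\infty)\,{\rm Li}_2(e^{-\Lambda_0\tau})}{AT_s^2}.
$$
*For $\Lambda_0=0$, the right side is $\pi^2/(12AT_s^2)$.*

**Case 2:** *As $A\to0$ with $\Lambda_0=0$,*
$$
C_{\rm sync}-C_{\rm free}\sim\sqrt{\kappa_0}\,\tau^2(A/T_s)^{3/2}.
$$

**Case 3:** *As $A\to0$ with $\Lambda_0>0$,*
$$
C_{\rm sync}-C_{\rm free}\sim\frac{\sqrt{\tau/T_s}\,(A\tau)^3}{24\,T_s\,(e^{\Lambda_0\tau}-1)^{3/2}} .
$$

*Proof:* See Appendix B-C.

## VI. Numerical Examples

The following numbers evaluate the leading terms above for $\Lambda_0=0$ and $T_s=\tau$. They are not simulation results.

For small $A\tau$, the relative loss is asymptotically $0.410\sqrt{A\tau}$. For OOK with a stable clock it is asymptotically at least $0.482\sqrt{A\tau}$. At $A\tau=0.01$, these terms are $4.1\%$ and $4.8\%$.

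At $A\tau=20$, the capacity with known phase is within $10^{-7}$ nats per sample of its limit $\ln2$. The leading term of the loss from an unknown phase is still $5.9\%$ of that limit.

## VII. Conclusion

For $T_s\ge\tau$ and without feedback, the capacity of [1] cannot be reached by a transmitter that does not know the sampling phase. We have determined the loss within constant factors for all parameters, and with its exact constant whenever the relative loss vanishes. In that regime, OOK with a wandering clock attains the leading term of the loss, and no code does better.

## Appendix A: Proofs of the Bounds on the Capacity Loss

In Appendices A and C we rescale time so that $T_s=1$. The letter $C$ denotes a constant that may change from line to line. Lemmas 1–3 are in Appendix C.

### A. Proof of Proposition 1

Let $\bar I_N=\sup\int_0^1I_N(\theta)\,d\theta$. Apply Fano's inequality for each $\theta$ and integrate. This gives $C_{\rm free}\le\liminf\bar I_N/N$, even if the decoder knows $\theta$.

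For achievability we use the compound channel theorem [12]. For any family $\{W_\theta\}$ of memoryless channels with common finite alphabets, every rate below $\max_P\inf_\theta I(P,W_\theta)$ is achievable uniformly in $\theta$, with neither terminal knowing $\theta$.

Fix $N$ and an input distribution on $[0,N+1]$. The functions $v(\cdot)$ are uniformly bounded and Lipschitz, so they have finite nets in the supremum norm. We may therefore take the distribution to have finite support, at an arbitrarily small cost in $I_N(\theta)$. The function $I_N$ is continuous on $[0,1]$.

Form a block of duration $n(N+3)$ from $n$ independent copies of this input. Copy $j$ starts at time $j(N+3)+j/n$ for $0\le j<n$, and the input is zero elsewhere. The last time unit of the block is dark, so successive blocks form a memoryless channel for each $\theta$.

Copy $j$ is sampled with phase $(\theta-j/n)\bmod1$. Since the copies are independent, the mutual information of a block is at least
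$$
\sum_{j<n}I_N\big((\theta-j/n)\bmod 1\big)=n\int_0^1I_N+o(n),
$$
uniformly in $\theta$. Hence $C_{\rm free}\ge\bar I_N/(N+3)$ for every $N$. ∎

### B. Decomposition of the Loss

The optimal input probabilities of a binary-input channel of positive capacity lie in $[1/e,1-1/e]$ [13]. Thus $1/3\le\mu\le2/3$. Let $Q$ be the Bernoulli$(q)$ law, let $\mathcal I=[-\mu,1-\mu]$, and put
$$
\chi(z)=\frac{(p_1-p_0)(z-q)}{q(1-q)} .
$$
For $m\in\mathcal I$, the Bernoulli$(p_{\mu+m})$ law has density $1+m\chi$ with respect to $Q$. Nonnegativity at the endpoints of $\mathcal I$ gives $-1/(1-\mu)\le\chi\le1/\mu$. We therefore have
$$
|\chi|\le3,\qquad \nu\chi\in\mathcal I,\qquad 0\le1+m\chi\le3,\qquad \mathbb E_Q\chi=0,\qquad \mathbb E_Q\chi^2=\sigma^2 .
$$

Let $f(m)=\mathbb E_Q\varphi(m\chi)$, the divergence of Bernoulli$(p_{\mu+m})$ from $Q$. The function $F(\mu+m)+f(m)$ is affine with zero derivative at $m=0$. Hence
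$$
f(m)=F^*-F(\mu+m).
$$
If $\chi'$ is an independent copy of $\chi$, the pair that defines $\psi(r)$ has density $1+\nu r\chi\chi'$. Thus
$$
\psi(r)=\mathbb E_{Q\times Q}\,\varphi(\nu r\chi\chi')=\mathbb E_Qf(\nu r\chi).
$$

Put $\xi(t)=v(t)-\mu$, and let $\hat m(t)$ be its conditional mean given the samples $Z(t-1),Z(t-2),\dots$ at times at least $1$. In the chain rule for $I_N(\theta)$, the sample at time $t$ contributes $\mathbb E[F(\mu+\hat m(t))-F(v(t))]$. Therefore
$$
F^*-\frac1N\int_0^1I_N(\theta)\,d\theta=\frac1N\int_1^{N+1}\mathbb E\big[F(v(t))+f(\hat m(t))\big]\,dt. \tag{5}
$$
We write $\langle\cdot\rangle$ for the limit of $N^{-1}\int_1^{N+1}\mathbb E[\cdot]\,dt$, along a subsequence of $N$ on which the averages in use converge. This limit is taken with the channel parameters fixed. Bounded time shifts and initial intervals do not affect it.

To prove a uniform statement as $\zeta\to0$, it suffices to prove it along a subsequence of every parameter sequence with $\zeta\to0$. We may thus assume one of two cases.

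- **Case (a):** $\delta/\sigma^2\ge c_0>0$. In this case constants may depend on $c_0$.
- **Case (b):** $\delta/\sigma^2\to0$.

### C. Proof of Theorem 1

Take inputs that approach the limit in (1). By (5), $\ell=\ell_e+\ell_c$, where $\ell_e=\langle F(v)\rangle$ and $\ell_c=\langle f(\hat m)\rangle$. Define
$$
s_0=\frac{\ell_e}{2\nu\varepsilon},\qquad \bar m=\langle\xi\rangle=\langle\hat m\rangle,\qquad R_k=\langle\xi(t)\xi(t-k)\rangle .
$$
Lemma 1(i) gives
$$
\bar m^2\le\langle\hat m^2\rangle\le4\ell_c/\sigma^2. \tag{6}
$$

**Step 1: A small edge loss forces correlation.** Let
$$
y(t)=\frac1{A\varepsilon}\int_0^{u(t)}F(V(x))\,dx\in[0,1].
$$
Since $|u'|\le A$ almost everywhere, $|y'|\le F(v)/\varepsilon$. Hence $\langle|y(t)-y(t-k)|\rangle\le2\nu ks_0$.

As a function of $v$, the variable $y$ fixes $0$ and $1$. We have $V'\ge(1-V)/(1-e^{-A\tau})$, so Lemma 1 gives
$$
0\le\frac{dy}{dv}\le\frac{6F(v)}{F^*(1-v)}\le\frac C{\sqrt{1-v}} .
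$$
It follows that $|y-v|\le C\sqrt{\min\{v,1-v\}}\le C\sqrt{F(v)/F^*}$.

Next,
$$
\xi^2=\nu+(1-2\mu)\xi-v(1-v),\qquad R_k\ge\langle\xi^2\rangle-\tfrac12\langle|v(t)-v(t-k)|\rangle .
$$
Use (6), $v(1-v)\le F(v)/F^*$ and $\ell\le F^*$. For all $k\ge1$, we obtain
$$
R_k\ge\nu(1-ks_0)-C\sqrt{\ell/\sigma^2}, \tag{7}
$$
with a universal constant $C$.

**Step 2: Adjacent samples.** Given the input, $\chi(Z(t))$ has mean $\sigma^2\xi(t)$ and second moment at most $3\sigma^2$. Thus $\langle\hat m(t)\chi(Z(t-1))\rangle=\sigma^2R_1$. The Cauchy–Schwarz inequality and (6) give $\sigma^4R_1^2\le12\ell$. With (7) and $\sigma\le3$, this yields
$$
\ell\ge2\nu\varepsilon s_0\ge2\nu\varepsilon\big(1-C\sqrt\ell/\sigma^2\big). \tag{8}
$$
So either $\ell\ge\nu\varepsilon$ or $\ell\ge\sigma^4/(4C^2)$. Since $\varepsilon\asymp\sigma^2\delta$, the first claim follows.

For the second claim we may assume $\ell\le\Phi^*$. In Case (b), $\ell/\sigma^4\to0$, and (8) gives $\ell\ge(1-o(1))\Phi(1)\ge(1-o(1))\Phi^*$.

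**Step 3: Case (a).** By Lemma 2, $\ell/\sigma^2=O(\zeta)$. Thus $\bar m\to0$, and the error term in (7) vanishes. Fix $0<\lambda<1/2$ and put
$$
s=s_0+\lambda s^*,\qquad n=\lfloor1/s\rfloor,\qquad r_k=(1-ks-\lambda)_+ .
$$
Then $n\sigma^2=O(\zeta)$. Eventually $R_k\ge\nu r_k$ for every $k$ with $r_k>0$.

We estimate $\xi(t)$ from the variables $Y_k=\nu r_k\chi(Z(t-k))\in(1-\lambda)\mathcal I$, $1\le k\le n$. Choose a smooth map $g:\mathbb R\to(1-\lambda/2)\mathcal I$ that is the identity on $(1-\lambda)\mathcal I$, with its first four derivatives bounded in terms of $\lambda$.

The tangent to $f$ at $m$, evaluated at $\xi$, is
$$
T(m,\xi)=f(m)+f'(m)(\xi-m)=\mathbb E_Q[(1+\xi\chi)\ln(1+m\chi)].
$$
The function $f$ is convex, $T$ is affine in $\xi$, and the $Y_k$ are functions of earlier samples. Hence
$$
\ell_c\ge\Big\langle T\Big(g\Big(\sum_kY_k\Big),\xi(t)\Big)\Big\rangle .
$$

On the range of $g$ we have $1+m\chi\ge\lambda/2$. Also $\partial_mT=(\xi-m)\,\mathbb E_Q[\chi^2/(1+m\chi)]$. So $x\mapsto T(g(x),\xi)$ vanishes at $0$, and its first four derivatives are bounded by $C_\lambda\sigma^2$.

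Given the input, the $Y_k$ are independent with $|\mathbb EY_k|+\mathbb EY_k^2\le4\sigma^2$. Apply Lemma 3 conditionally on the input, and then average:
$$
\ell_c\ge\sum_{k\le n}\mathbb E_{Q\times Q}\big[\big(1+\bar m(\chi+\chi')+R_k\chi\chi'\big)\ln(1+\nu r_k\chi\chi')\big]-O(\sigma^2\zeta^2).
$$
Since $\chi\chi'\ln(1+\nu r_k\chi\chi')\ge0$, we may replace $R_k$ by $\nu r_k$.

In the terms containing $\bar m$, the linear part of the logarithm has zero expectation, and the remainder is at most $C_\lambda(\chi\chi')^2$ in absolute value. These terms total $O(|\bar m|n\sigma^4)=o(\Phi^*)$. Therefore
$$
\ell_c\ge\sum_{k\le n}\psi(r_k)-o(\Phi^*).
$$

By Lemmas 1(iv) and 2, replacing $r_k$ by $(1-ks)_+$ changes the sum by at most $\sqrt\lambda\,\sigma^4/s\le C\sqrt\lambda\,\Phi(s)$, with $C$ independent of $\lambda$. Also $\ell_e\ge2\nu\varepsilon s-\lambda\Phi^*$. For small $\lambda$, we conclude that
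$$
\ell\ge(1-C\sqrt\lambda)\Phi(s)-(\lambda+o(1))\Phi^*\ge(1-C\sqrt\lambda-\lambda-o(1))\Phi^* .
$$
Let $\lambda\to0$. ∎

### D. Proof of Theorem 2

Take $s=s^*$ in Case (a) and $s=1$ in Case (b). In both cases $s\delta\asymp\zeta$ by Lemma 2. Put
$$
l=\ln(1/\zeta),\qquad K=\lfloor l/10\rfloor,\qquad \omega=w/\Delta\le2l^2s\delta=O(\zeta l^2).
$$
We may assume $w<\Delta/4$. Constants may depend on $\rho$.

**Step 1: The edge loss.** An *edge* is a boundary at which $b$ changes value. The interval $(t-w,t]$ contains at most one boundary, and (4) gives the following.

- If it contains a rising edge $t_1$, then $u(t)=A(t-t_1)$.
- If it contains a falling edge $t_2$, then $u(t)=A(t_2+w-t)$.
- If it contains no edge, then $u(t)=0$ when $b(t)=0$, and $u(t)\ge Aw$ when $b(t)=1$.

In the third situation, replace $v(t)$ by $b(t)$. This changes nothing if $w=\tau$, and otherwise changes $v(t)$ by at most $e^{-l^2}$. By coupling the two outputs, the information per sample changes by at most $h_b(e^{-l^2})=o(\zeta^3)$. This is $o(\Phi^*)$, because $\Phi^*\asymp\sigma^2\zeta\ge\zeta^3$.

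We use the modified $v$ from now on. It depends only on $b$ restricted to $[t-w,t]$, and (5) still holds. Each edge contributes at most $\varepsilon$ to $\int F(v)\,dt$, and the mean rate of edges is at most $2\nu s/(1-\rho)$. Hence
$$
\langle F(v)\rangle\le2\nu\varepsilon s/(1-\rho). \tag{9}
$$

**Step 2: Conditioning on the remote past.** Fix $t\ge K\Delta+1$. Let $J$ be the first index with $S_J\ge t-K\Delta$, so that $(K-1)\Delta<t-S_J\le K\Delta$. Let $\mathcal G$ be generated by $J$ and $(X_j,U_j)_{j<J}$. Then $S_J$ is $\mathcal G$-measurable. The variables $(X_{J+i},U_{J+i})_{i\ge0}$ have their original law and are independent of $\mathcal G$.

Let $n=\lfloor t-S_J\rfloor\le K/s$. For $0\le k\le n$, put
$$
\xi_k=\xi(t-k),\qquad \eta_k=b(t-k)-\mu,
$$
$$
r_k=\mathbb P(t-k\text{ and }t\text{ lie in the same symbol}\mid\mathcal G),
$$
$$
d_k=\mathbb P\big((t-k-w,\,t-k]\text{ contains a boundary}\mid\mathcal G\big).
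$$
Then $\mathbb P(\xi_k\ne\eta_k\mid\mathcal G)\le d_k$. The value $X_j$ is independent of the earlier symbols and of both endpoints of symbol $j$, taken jointly. Summing over the index of the symbol that covers the later time gives
$$
\mathbb E[\eta_k\mid\mathcal G]=0,\qquad \mathbb E[\eta_0\eta_k\mid\mathcal G]=\nu r_k. \tag{10}
$$

Let $M=\mathbb E[\xi_0\mid\mathcal G,Z(t-1),\dots,Z(t-n)]$. Given $\mathcal G$, the samples before $S_J$ are independent of the later symbols and samples. Jensen's inequality thus gives $\mathbb Ef(\hat m(t))\le\mathbb Ef(M)$.

For $z\in\{0,1\}^n$, write $\chi_k=\chi(z_k)$ and
$$
\Pi=\prod_{k=1}^n(1+\xi_k\chi_k),\qquad L=\mathbb E[\Pi\mid\mathcal G],\qquad W=\mathbb E[\xi_0\Pi\mid\mathcal G].
$$
Given $\mathcal G$, the $n$ samples have density $L$ with respect to $Q^n$, and Bayes' rule gives $W=LM$. Set $M=0$ where $L=0$, so that $|M|\le1$ everywhere.

**Step 3: The clock forgets its phase.** Call symbol $j$ *active* if $X_{j-1}=1$. Clearly $r_k=0$ for $k\ge\Delta$. We claim that, uniformly in $k$, $t$ and the conditioning,
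$$
r_k\le(1-ks)_++o(1). \tag{11}
$$

With probability $1-o(1)$, at least $K/4$ of the symbols $J+1,\dots,J+K-2$ are active. Condition on everything except the $U_j$ of these active symbols, and let $\Sigma$ be their sum. The boundaries from $S_{J+K-1}<t$ onward form a fixed set translated by $-\rho\Delta\Sigma$. Relative to this fixed set, the time $t$ has a log-concave density $\pi$ with $\sup\pi=O(1/(\Delta\sqrt K))$.

Each gap of the set has length at most $\Delta$. So the points at distance at least $k$ from its left end form a fraction at most $(1-ks)_+$ of the gap. Their probability is at most $(1-ks)_+$ times that of the gap, plus $\Delta$ times the oscillation of $\pi$ on the gap. The oscillations sum to at most $2\sup\pi$, which proves (11).

Next, let $j^*\ge J$ be the first active index. The boundaries $S_J,\dots,S_{j^*}$ lie in $S_J+\Delta\mathbb Z$. All later boundaries are translated together by $-\rho\Delta U_{j^*}$ and are at least $3\Delta/4$ apart. They hit a given interval of length $w$ with probability at most $\omega/\rho$.

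Let $B=\{t-S_J\in\Delta\mathbb Z+[0,w)\}\in\mathcal G$. One of $S_J,\dots,S_{j^*}$ can lie in $(t-w,t]$ only if $B$ occurs and $X_J=\dots=X_{J+K-3}=0$. Therefore
$$
d_0\le\omega/\rho+\mathbf 1_B\,(2/3)^{K-2}.
$$
If $\Delta=1$, the same argument gives $d_k\le\omega/\rho$ for all $k\le n$ outside $B$.

As $t$ varies, $J$ is constant on intervals of length between $3\Delta/4$ and $\Delta$. In each of them, $B$ holds on a set of length at most $w$. Thus $\langle\mathbf 1_B\rangle=O(\omega)$. Likewise, the fraction of times within $w$ after a boundary is $O(\omega)$. Since $(2/3)^K=O(\zeta^{0.04})$, we obtain
$$
\langle d_0^2\rangle+\langle\mathbf 1_Bd_0\rangle=o(\zeta),\qquad \Big\langle\sum_{k=1}^nd_k\Big\rangle=O(K\omega/s). \tag{12}
$$

**Step 4: Case (b).** Here $\Delta=1$ and $n\le K$. The symbol covering a sample starts after the preceding sample. The argument for (10) therefore gives
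$$
\mathbb E[\eta_0\Pi\mid\mathcal G]=0,\qquad \mathbb E\Big[\prod_{k=1}^n(1+\eta_k\chi_k)\,\Big|\,\mathcal G\Big]=1 .
$$
The first identity yields $W=\mathbb E[(\xi_0-\eta_0)\Pi\mid\mathcal G]$. Hence $\mathbb E[M^2\mid\mathcal G]\le\mathbb E_{Q^n}|W|\le d_0$, which we use on $B$.

Outside $B$, the two identities give $|W|\le3^K\omega/\rho$ and $|L-1|\le3^KK\omega/\rho=o(1)$. Since $9^K\le\zeta^{-0.22}$,
$$
\langle f(\hat m)\rangle\le\sigma^2\langle M^2\rangle\le\sigma^2\big(\langle\mathbf 1_Bd_0\rangle+O(9^K\omega^2)\big)=o(\Phi^*).
$$
Together with (5), (9) and $\Phi^*\sim2\nu\varepsilon$, this proves the theorem in Case (b).

**Step 5: Case (a).** Let $\|\cdot\|$ be the norm of $L^2(Q^n)$. Put
$$
\Gamma=\sum_{k=1}^n\nu r_k\chi_k,\qquad \gamma=\|L-1\|+\|W-\Gamma\|,\qquad y=K\sigma^2/s=O(\zeta l).
$$
Then $\|\Gamma\|^2\le\sigma^2/s=O(\zeta)$.

Products of distinct $\chi_k$ are orthogonal, and a product of $j$ factors has squared norm $\sigma^{2j}$. In the expansions of $L$ and $W$, all coefficients have absolute value at most one. So the terms of degree at least two have squared norm at most $\sum_{j\ge2}y^j/j!\le y^2$. Using (10) for the lower degrees,
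$$
\|L-1\|^2\le\sigma^2\sum_{k=1}^nd_k^2+y^2,\qquad
\|W-\Gamma\|^2\le d_0^2+\sigma^2\sum_{k=1}^n(d_0+d_k)^2+y^2 .
$$
By (12), $\langle\gamma^2\rangle=o(\zeta)+O(y\omega+y^2)=o(\zeta)$. Also $M-\Gamma=(W-\Gamma)-(L-1)M$, so $\|M-\Gamma\|\le\gamma$.

Fix $\lambda>0$. The function $\varphi(x)/x^2$ is positive and continuous on $[-1,2]$. Hence there is a smooth, compactly supported $\tilde\varphi$ with $\varphi\le\tilde\varphi\le(1+\lambda)\varphi$ on $[-1,2]$. Put $\tilde f(m)=\mathbb E_Q\tilde\varphi(m\chi)$ for real $m$. Then $f\le\tilde f\le(1+\lambda)f$ on $\mathcal I$ and $\tilde f(0)=\tilde f'(0)=0$. Its derivatives of orders two to four are bounded by $C_\lambda\sigma^2$.

Since $0\le f(M)\le\sigma^2|M|$,
$$
\begin{aligned}
\mathbb E[f(M)\mid\mathcal G]=\mathbb E_{Q^n}[Lf(M)]
&\le\mathbb E_{Q^n}\tilde f(M)+\sigma^2\|L-1\|\,\|M\|\\
&\le\mathbb E_{Q^n}\tilde f(\Gamma)+C_\lambda\sigma^2\gamma(\gamma+\|\Gamma\|).
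\end{aligned}
$$
The last term has average $o(\sigma^2\zeta)$. Lemma 3 gives
$$
\mathbb E_{Q^n}\tilde f(\Gamma)\le(1+\lambda)\sum_{1\le k<\Delta}\psi(r_k)+O(\sigma^2\zeta^2).
$$
By (11) and Lemma 1(iv), the sum is at most $\sum_{k\ge1}\psi((1-ks)_+)+o(\sigma^4/s)$. Letting $\lambda\to0$, we obtain
$$
\langle f(\hat m)\rangle\le\sum_{k\ge1}\psi\big((1-ks^*)_+\big)+o(\Phi^*).
$$
Adding (9) and using (5) completes the proof. ∎

### E. Proof of Theorem 3

Theorem 1, together with Proposition 1 and Theorem 2 for $\rho\to0$, gives $\ell/\Phi^*\to1$ uniformly as $\zeta\to0$. By Lemmas 1 and 2, $\Phi^*\asymp\zeta F^*$. So $\ell/F^*\asymp\zeta$ for $\zeta$ below a universal $\zeta_0>0$.

If $\zeta\ge\zeta_0$, then $\delta\ge\zeta_0$ and $\sigma\ge\zeta_0$. The first claim of Theorem 1 then bounds $\ell/F^*$ below by a universal constant. Since $\ell/F^*\le1$ and $\zeta\le1$, the result follows. ∎

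## Appendix B: Proofs of the Asymptotic Properties

### A. Proof of Theorem 4

Since $h_b(p)=p-p\ln p+O(p^2)$,
$$
F(v)=vp_1\ln p_1+(1-v)p_0\ln p_0-p_v\ln p_v+O(\tau^2).
$$
The main term is homogeneous of degree one in $(p_0,p_1)$. It is smooth for positive arguments, and it equals $-p_1v\ln v$ when $p_0=0$. Thus $F=\tau F_P+O(\tau^2)$ uniformly in $v$. It follows that
$$
\mu\to\mu_P,\qquad F^*=\tau C_{\rm Poi}+O(\tau^2),\qquad \varepsilon\sim\frac{\tau^2}{T_s}\int_0^1F_P .
$$

In $\psi(r)=\mathbb E\varphi(\nu r\chi\chi')$, the outcome $(1,1)$ contributes $\tau^2\psi_P(r)+o(\tau^2)$, uniformly in $r$. The other outcomes contribute $O(\tau^3)$. Also $\sigma^2\asymp\tau$ and $\delta\sim\tau/T_s$, so $\zeta\to0$ and $\sigma^2/\delta\to0$. Theorem 3 and Lemma 2 give $\ell\sim\tau^2\sqrt{\kappa/T_s}$.

For $\Lambda_0=0$, we have $\mu_P=1/e$, $\int_0^1F_P=A/4$, and
$$
\int_0^1\psi_P=\frac{A^2}{e^2}\int_0^1\varphi((e-1)r)\,dr=\frac{A^2(4e-e^2-1)}{4e^2(e-1)} .
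$$
These give the stated value of $\kappa$. ∎

### B. Proof of Theorem 5

Let the symbols have duration $D\tau$ with $D\ge1$, and duty cycle $\mu'$. By (5), the loss per sample of this input is $\ell_e+\ell_c$, with $\ell_e=\langle F(v)\rangle$ and $\ell_c=\langle f(\hat m)\rangle$. We may restrict attention to sequences on which this loss is $O(\tau^{3/2})$.

Then (6) gives $\langle v\rangle\to\mu_P$. Since $V(u)=u/(A\tau)+O(\tau)$, we get $\mu'\to\mu_P$. Each window has at most one edge in its interior, so
$$
\ell_e=\frac{2\mu'(1-\mu')\varepsilon}{D}\sim\frac{2\nu_P\tau}{D}\int_0^1F_P .
$$
This forces $D\to\infty$.

Each symbol contains at least $\lceil D-2\rceil$ complete sampling windows. From these, form as many disjoint groups of $n=\min\{\lceil D-2\rceil,\lfloor\tau^{-2/3}\rfloor\}$ samples as possible. By Jensen's inequality and the chain rule, the sum of $\mathbb Ef(\hat m)$ over a group is at least the divergence of the group's law from $Q^n$.

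Since $n\tau\to0$, the density of that law at an outcome with exactly two ones tends to $1+\nu_PA^2/\bar\Lambda^2$. Write the divergence as an expectation of $\varphi\ge0$ and keep only these outcomes. It is then at least $(1-o(1))\,n^2\tau^2\psi_P(1)/2$.

If $n=\lfloor\tau^{-2/3}\rfloor$, the groups cover at least a third of the samples. Then $\ell_c$ is at least of order $\tau^{4/3}$, a contradiction. Hence $n\sim D$, and
$$
\ell_e+\ell_c\ge(1-o(1))\Big(\frac{2\nu_P\tau}{D}\int_0^1F_P+\frac{D\tau^2\psi_P(1)}2\Big)\ge(1-o(1))\sqrt{\kappa'}\,\tau^{3/2}.
$$
Divide by $\tau$ and use $C_{\rm sync}=C_{\rm Poi}+O(\tau)$.

Strict convexity and $\psi_P(0)=0$ give $\int_0^1\psi_P<\psi_P(1)/2$, so $\kappa<\kappa'$. For $\Lambda_0=0$, we have $\psi_P(1)=A^2/e^2$. ∎

### C. Proof of Theorem 6

**Case 1.** Let $z=e^{-\Lambda_0\tau}$. Uniformly in $v$,
$$
F(v)=h_b(z(1-v))-(1-v)h_b(z)+O(Ae^{-A\tau}).
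$$
Thus $\mu$ converges, and $\sigma$ has a positive limit, while $\delta\to0$. Theorem 3 and Lemma 2 give $\ell\sim2\nu\varepsilon$.

By Lemma 1(ii), $F(V(u))\le Ce^{-u/2}$. Dominated convergence gives
$$
AT_s\varepsilon=\int_0^{A\tau}F(V(u))\,du\ \to\ \int_0^z\frac{h_b(x)}x\,dx-h_b(z)={\rm Li}_2(z).
$$
The last equality holds because both sides vanish at $z=0$ and have derivative $-\ln(1-z)/z$. For $\Lambda_0=0$, we have $\mu_\infty=1/2$ and ${\rm Li}_2(1)=\pi^2/6$.

**Case 2.** The loss $\ell$ depends only on $A\tau$, $\Lambda_0\tau$ and $\tau/T_s$. The claim is therefore Theorem 4 after a change of time scale.

**Case 3.** Here $\sigma^2\sim(A\tau)^2/(e^{\Lambda_0\tau}-1)$ and $\max|\chi|\to0$. So $f(m)=(1+o(1))\sigma^2m^2/2$ uniformly. The equality $f(-\mu)=f(1-\mu)$ gives $\mu\to1/2$, and then $F(v)=\sigma^2v(1-v)/2+o(\sigma^2)$. Hence
$$
\varepsilon\sim\frac{\tau\sigma^2}{12T_s},\qquad \int_0^1\psi\sim\frac{\sigma^4}{96}.
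$$
Since $\sigma^2/\delta\to0$, Theorem 3 and Lemma 2 give $\ell\sim\sigma^3\sqrt{\tau/T_s}/24$. ∎

## Appendix C: Auxiliary Lemmas

**Lemma 1.** *The following hold with universal constants.*

(i) $\sigma^2m^2/4\le f(m)\le\sigma^2m^2$ *on $\mathcal I$. In particular, $F^*=f(-\mu)\asymp\sigma^2$.*

(ii) $F^*\min\{v,1-v\}\le F(v)\le2\sigma^2\sqrt{1-v}$.

(iii) $A\varepsilon\ge F^*(1-e^{-A\tau})/6$, *and* $\varepsilon\asymp\sigma^2\delta$.

(iv) *$\psi$ is increasing, $\psi(r)\asymp\sigma^4r^2$, and $|\psi(r)-\psi(r')|\le\sigma^4\sqrt{|r-r'|}$.*

*Proof:* (i) The function $\varphi(y)/y^2=\int_0^1(1-x)(1+xy)^{-1}dx$ decreases on $[-1,2]$ from $1$ to a value above $1/4$.

(ii) The lower bound follows from concavity. For $v\ge\mu$, we have $1+(v-\mu)\chi\ge1-v$. The inequality $|\ln(1+y)|\le|y|/\sqrt{1+y}$ then gives
$$
f'(v-\mu)=\mathbb E_Q[\chi\ln(1+(v-\mu)\chi)]\le\sigma^2/\sqrt{1-v}.
$$
Integrate from $v$ to $1$. For $v<\mu$, use $F(v)\le\sigma^2$ and $1-v\ge1/3$.

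(iii) We have $A\varepsilon=\int_0^{A\tau}F(V(u))\,du$. For the lower bound, use $F(v)\ge F^*v(1-v)$ and $V'\le1/(1-e^{-A\tau})$. For the upper bound, use $F(V(u))\le2\sigma^2e^{-u/2}$.

(iv) The order follows from (i) and $\psi(r)=\mathbb E_Qf(\nu r\chi)$. Since $1+\nu r\chi\chi'\ge1-r$, the logarithmic inequality above gives $0\le\psi'(r)\le\nu^2\sigma^4/\sqrt{1-r}$. Integration gives the last claim. ∎

**Lemma 2.** *We have $\Phi^*\asymp\sigma^2\zeta$ with universal constants. In addition:*

- *In Case (a), $\sigma^4/s\le C\Phi(s)$ for all $s>0$, and $\delta s^*\asymp\sigma^2/s^*\asymp\zeta$.*
- *In Case (b), $\zeta=\delta$ eventually, and $\Phi^*\sim2\nu\varepsilon$.*
- *If $\sigma^2/\delta\to0$, then $\Phi^*\sim\big(8\nu\varepsilon\int_0^1\psi\big)^{1/2}$.*

*Proof:* For $s\le1$, Lemma 1 gives
$$
\Phi(s)\asymp\sigma^2\big\{\delta s+\sigma^2(1-s)^2/s\big\}.
$$
The expression in braces is at least $\delta/2$ for $s\ge1/2$, and at least $\sigma\sqrt\delta$ for $s\le1/2$. At $s=\min\{1,\sigma/\sqrt\delta\}$ it is at most $2\zeta$. This proves the first claim.

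In Case (a), the bound $\sigma^4/s\le C\Phi(s)$ follows from the display for $s\le1/2$, and from $\sigma^2\le\delta/c_0$ for $s>1/2$. So both $\delta s^*$ and $\sigma^2/s^*$ are $O(\zeta)$. Their product is $\delta\sigma^2\ge\zeta^2$, so both are of order $\zeta$.

In Case (b), $\delta\le\sigma^2$ eventually, so $\zeta=\delta$. For $s\le1$,
$$
\Phi(s)\ge2\nu\varepsilon s+c\,\sigma^4(1-s)^2\ge2\nu\varepsilon-O(\varepsilon^2/\sigma^4).
$$
Since $\varepsilon/\sigma^4\to0$ and $\Phi(1)=2\nu\varepsilon$, the claim follows.

Finally, by monotonicity, the sum in (2) differs from $s^{-1}\int_0^1\psi$ by at most $\psi(1)=O(\sigma^4)$. This is $o(\Phi^*)$ if $\sigma^2/\delta\to0$. Minimizing $2\nu\varepsilon s+s^{-1}\int_0^1\psi$ gives the last claim. ∎

**Lemma 3.** *Let $H\in C^4(\mathbb R)$ satisfy $H(0)=0$ and $|H^{(j)}|\le\beta$ for $j=2,3,4$. Let $Y_1,\dots,Y_n$ be independent and bounded, and put $a_k=|\mathbb EY_k|+\mathbb EY_k^2$. Then*
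$$
\Big|\mathbb EH\Big(\sum_kY_k\Big)-\sum_k\mathbb EH(Y_k)\Big|\le\beta\Big(\sum_ka_k\Big)^2 .
$$

*Proof:* Define $P_kG(x)=\mathbb EG(x+Y_k)$ and $D_k=P_k-{\rm id}$. Taylor's theorem gives $\|D_kG\|_\infty\le a_k\max\{\|G'\|_\infty,\|G''\|_\infty\}$. Applying this twice gives $\|D_jD_kH\|_\infty\le\beta a_ja_k$. Telescoping twice gives
$$
P_1\cdots P_n-{\rm id}-\sum_kD_k=\sum_{j<k}P_1\cdots P_{j-1}D_jD_k .
$$
Apply this identity to $H$ at $x=0$, and note that no $P_k$ increases the supremum norm. ∎
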